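\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Optimal Thresholds for Status Update with Bernoulli Arrivals and Reliable Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one terminal that has Bernoulli packet arrivals, a one-packet buffer and a reliable channel, and that pays a nonnegative service charge for each transmission. Sun, Jiang, Krishnamachari, Zhou and Niu found closed-form thresholds that minimize the long-time average of Age of Information (AoI) plus charge, and based a Whittle's index policy on them. We give a short, self-contained proof of their theorem. The thresholds are written as the partial sums of one series, and the differential cost function as one formula in these sums. Bellman's equation is then verified at every state by one substitution and two cases. Indexability and the exact Whittle's index follow by inverting increasing functions. The proof also shows that the index formula of Sun \emph{et al.} omits a rounding term, which is at most $1/8$ of the terminal weight, and that the uniqueness clause of their theorem fails in one degenerate case.
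\end{abstract}

\section{Introduction}
When many terminals report their status over a shared wireless channel, the scheduler has to decide whose report is the most urgent. Age of Information (AoI), the time since the newest delivered status was generated, is a standard measure of this urgency \cite{kaul12}. Whittle's method \cite{whittle88} turns AoI minimization into a family of single-terminal problems in which each transmission costs a service charge. The charge that makes a terminal indifferent between transmitting and idling is its index, and the terminal with the largest index is served.

If packets arrive at random and the newest one is buffered, the single-terminal problem has a two-dimensional state. Sun \emph{et al.} \cite[Theorem~1]{sun20} solved it for Bernoulli arrivals and a reliable channel, obtaining one threshold for each age of the buffered packet. This is the main theorem of their paper, on which their indexability result, index formula and random access scheme rest. Working in the same model, we answer two questions.

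1) \emph{Can the thresholds be justified without a structural analysis of the optimal policy?} Yes. Before rounding, the thresholds are the partial sums $\theta_a$ of one series, and the differential cost of state $(a,d)$ at arrival rate $\lambda$ is
\[
f(a,d)=\frac{a+\theta_{a+d}+\min\{d,\theta_a\}}{\lambda}.
\]
Checking Bellman's equation for this function takes a few lines, and a telescoping sum then gives optimality over all policies. No auxiliary lemma or theorem on Markov decision processes is used.

2) \emph{What exactly is the resulting index?} It is one piecewise linear increasing function composed with the inverse of another. Written out, it is the expression in \cite[Theorem~3]{sun20} plus a rounding term. The term is small, but an example shows that it cannot be dropped.

Section~\ref{sec_model} sets up the model. Section~\ref{sec_index} states the results and the solution of Bellman's equation, and Section~\ref{sec_con} concludes. Appendix~\ref{app_1} proves the main theorem, and the other appendices concern the index.

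\subsection{Related Work}
The closest work is \cite{sun20}. Its proof postulates monotone thresholds and a monotone differential cost. It shows that the thresholds are eventually constant, solves a recursion in the packet age, and proves by induction that the differential cost of an idle state depends only on the AoI. It then computes this cost region by region and extracts the thresholds from four comparisons at boundary states. The check of Bellman's equation over all states is left to the reader, and optimality is deduced from a verification theorem in \cite{bertsekas}. The thresholds, the equation for the optimal cost, and the plan of exhibiting a solution to Bellman's equation all come from \cite{sun20}. Our parameter $\beta$ follows the conference version \cite{jiang18}, which treats the thresholds as real numbers. The telescoping argument is the standard one behind verification theorems \cite{bertsekas}.

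Hsu \cite{hsu18} had earlier treated Bernoulli arrivals without a buffer, using a vanishing-discount argument and the stationary distribution of a threshold policy. Ni\~no-Mora \cite{nino23} handled general costs and unreliable channels by partial conservation laws, also without a buffer. For the buffered model, Tang \emph{et al.} \cite{tang21} carried the approach of \cite{sun20} over to general costs and unreliable channels. They work with a differential cost defined on three regions, check its monotonicity, and take the two actions to be tied at each threshold. Zhou and Lin \cite{zhou24} obtained indexability with random arrivals and unreliable channels from a condition on active times, a method designed for cases where no closed-form value function is available.

The contribution here is the single formula for $f$ and the complete two-case verification that it permits. We have not seen these, or the rounding term in the index, in earlier work.

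\section{System Model and Problem Formulation}
\label{sec_model}
We use the decoupled model and the notation of \cite{sun20}. Time is slotted, and in each slot a packet arrives with probability $\lambda\in(0,1]$, independently of the past. The state is a pair of integers $s=(a,d)$. Here $a\ge1$ is the age of the newest packet at the terminal, and $d\ge0$ is the AoI reduction that delivering it would bring. The AoI before the decision is thus $h=a+d$. We write $z^+=\max\{z,0\}$.

\subsection{Status Update Process}
In each slot the terminal either idles ($u=0$) or is scheduled ($u=1$), and any arrival occurs afterwards. If it idles, the next state is
\[
(a+1,d)\text{ with probability }1-\lambda,\qquad (1,a+d)\text{ with probability }\lambda .
\]
If it is scheduled, it pays the service charge $m\ge0$, the value $d$ is reset to $0$, and the same transition rule applies. The cost of slot $t$ is
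\[
c(t)=a(t)+d(t)(1-u(t))+m\,u(t).
\]
Given the initial state, the goal is to minimize $\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb{E}[c(t)]$ over all policies, including randomized and history-dependent ones. The optimal value is denoted by $\hat J^*$.

\section{Optimal Thresholds and Whittle's Index}
\label{sec_index}
We first state the threshold theorem and the function that proves it, and then turn to the index.

\subsection{Bellman's Equation and Threshold Policy}
For a function $f$ on the states, the costs of idling and of scheduling are
\begin{equation}
\label{mu}
\begin{aligned}
\mu_0(a,d)&=a+d+(1-\lambda)f(a+1,d)+\lambda f(1,a+d),\\
\mu_1(a,d)&=m+\mu_0(a,0).
\end{aligned}
\end{equation}
Bellman's equation for a pair $(J,f)$ is
\begin{equation}
\label{bellman}
J+f(a,d)=\min\{\mu_0(a,d),\mu_1(a,d)\}\qquad\text{for all }(a,d).
\end{equation}

\begin{theorem}[Sun et al.\ {\cite[Theorem~1]{sun20}}]
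\label{thm1}
Let $0<\lambda\le1$ and $m\ge0$. From every initial state, the stationary policy $\boldsymbol{\pi}_{\mathsf D}$ that schedules exactly when $d\ge D_a$ is optimal over all policies, where $D_1=\lceil \hat J^*-1/\lambda\rceil$ and
\begin{equation}
\label{thresholds}
D_a=\begin{cases}
\left\lceil(1-\lambda+a\lambda)\hat J^*-a+1-\lambda\frac{a(a-1)}2-\frac1\lambda\right\rceil,&1\le a<D_1,\\
\lceil\lambda m\rceil,&a\ge D_1.
\end{cases}
\end{equation}
The optimal cost $\hat J^*$ is the only solution $J\ge1/\lambda$ of
\begin{equation}
\label{eqJ}
m=\left(D-1+\frac1\lambda\right)J-\frac{D^2}2+\frac D2-\frac D\lambda+\frac{\lambda-1}{\lambda^2},
\qquad D=\left\lceil J-\frac1\lambda\right\rceil,
\end{equation}
and it is the only positive solution unless $(\lambda,m)=(1,0)$.
\end{theorem}
\begin{IEEEproof}
For $y\ge0$, define
\begin{equation}
\label{defs}
\theta_a(y)=y+\lambda\sum_{k=1}^{a-1}(y-k)^+,\qquad
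M(y)=\frac y\lambda+\sum_{k=1}^{\infty}(y-k)^+ .
\end{equation}
Each of these functions is a continuous, strictly increasing bijection of $[0,\infty)$. Set $\beta=M^{-1}(m)$, abbreviate $\theta_a=\theta_a(\beta)$, and take
\begin{tcolorbox}[title=Solution of Bellman's Equation]
\begin{equation}
\label{sol}
J=\beta+\frac1\lambda,\qquad
f(a,d)=\frac{a+\theta_{a+d}+\min\{d,\theta_a\}}{\lambda}.
\end{equation}
\end{tcolorbox}
\noindent Appendix~\ref{app_1} substitutes this pair into \eqref{bellman} and concludes that $\hat J^*=\beta+1/\lambda$ and $D_a=\lceil\theta_a\rceil$.
\end{IEEEproof}

\begin{remark}
The function in \eqref{sol} can also be written as $f(a,d)=\min\{f(a+d,0),\,m+f(a,0)\}$. In words, the buffered packet is either abandoned or sent at once. This is natural, since holding a packet leaves its gain $d$ unchanged while the threshold $\theta_a$ can only rise. Subtracting a constant gives the normalization $f(1,0)=0$ used in \cite{sun20}.
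\end{remark}

\begin{remark}
The exception $(\lambda,m)=(1,0)$ is not mentioned in \cite{sun20}, but it is necessary: there $\hat J^*=1$, whereas every $J\in(0,1]$ solves \eqref{eqJ}. The range $m\ge0$ is the one treated in \cite{sun20}. For $m<0$, the pair $J=m+1/\lambda$, $f=a/\lambda$ solves \eqref{bellman}, and scheduling is strictly better in every state.
\end{remark}

\subsection{Indexability and Index}
As in \cite{sun20}, the two actions in a state are compared through Bellman's equation, and ties go to scheduling. Below, $\mu_0$ and $\mu_1$ are computed from \eqref{sol}.

\begin{defi}[Indexability]
Let $\Pi_m$ be the set of states in which $\mu_0<\mu_1$ at charge $m$. The model is indexable if $\Pi_0=\emptyset$, the sets $\Pi_m$ are nondecreasing in $m$, and their union contains every state. The Whittle's index of a state is the charge at which $\mu_0=\mu_1$ in that state.
\end{defi}

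\begin{theorem}[Indexability, cf.\ {\cite[Theorem~2]{sun20}}]
\label{thm2}
For $0<\lambda\le1$, the model of Section~\ref{sec_model} is indexable, and the index of $(a,d)$ is $M(\theta_a^{-1}(d))$, where $\theta_a^{-1}$ is the inverse of the function $\theta_a(\cdot)$ in \eqref{defs}.
\end{theorem}
\begin{IEEEproof}
This follows from the sign of $\mu_0-\mu_1$, as shown in Appendix~\ref{app_2}.
\end{IEEEproof}

Giving the AoI a weight $\omega>0$ amounts to replacing $m$ by $m/\omega$, so it multiplies the index by $\omega$.

\begin{theorem}
\label{thm3}
In the model of Section~\ref{sec_model} with AoI weight $\omega>0$, the index of $(a,d)$ is
\begin{tcolorbox}[title=Exact Index for Bernoulli Arrivals and a Reliable Channel]
\begin{equation}
\label{index}
I_{\mathsf b}(a,d,\lambda)=\begin{cases}
\omega\left(\frac{x^2}2+\left(\frac1\lambda-\frac12\right)x+\frac{r(1-r)}2\right),&d>a+\lambda\frac{a(a-1)}2,\\
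\omega\,\frac d\lambda,&\text{otherwise},
\end{cases}
\end{equation}
\end{tcolorbox}
\noindent where $x=\frac{d+\lambda a(a-1)/2}{1-\lambda+a\lambda}$ and $r=x-\lfloor x\rfloor$.
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app_2} evaluates $M(\theta_a^{-1}(d))$.
\end{IEEEproof}

\begin{remark}
The formula in \cite[Theorem~3]{sun20} is \eqref{index} without the term $r(1-r)/2$. The same formula appears in \cite{jiang18}, where the thresholds are real. It is exact in the second branch and whenever $x$ is an integer, which includes the case $a=1$ of \cite[Theorem~7]{hsu18}. Elsewhere it is too small, by at most $\omega/8$.

For example, take $\omega=1$, $\lambda=1/2$ and $(a,d)=(2,3)$. Then $x=7/3$, and the index is $19/3$ rather than $56/9$. At the intermediate charge $m=25/4$, Theorem~\ref{thm1} gives $\hat J^*=69/16$ and $D_2=\lceil95/32\rceil=3$. So the thresholds of \cite{sun20} themselves still schedule this state, and indeed $\mu_0-\mu_1=1/16>0$ there.
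\end{remark}

The last result is not needed for the three theorems. It shows that the index does not depend on our choice of solution to \eqref{bellman} among those with the same growth.

\begin{prop}
\label{prop1}
If $(J',f')$ solves \eqref{bellman} and $f'(a,d)-a/\lambda$ is bounded, then $J'=\hat J^*$, and $f'$ differs from the function in \eqref{sol} by a constant.
\end{prop}
\begin{IEEEproof}
An optional stopping argument is given in Appendix~\ref{app_3}.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec_con}
For Bernoulli arrivals, a one-packet buffer and a reliable channel, one nondecreasing sequence $\theta_a$ describes the whole decoupled problem. Its first term gives the optimal cost, its limit gives the service charge, its ceilings are the thresholds, and two of its terms give the differential cost of any state. The verification uses the identity $\mu_1(a,d)=m+\mu_0(a,0)$, which fails when packets can be lost. We have not treated the extensions to unreliable channels and periodic arrivals in \cite{sun20}, and it would be useful to have an equally short argument for them.

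\appendices
\section{Proof for Theorem \ref{thm1}}
\label{app_1}
From \eqref{defs} and $M(\beta)=m$ we read off
\begin{equation}
\label{facts}
\theta_{a+1}=\theta_a+\lambda(\beta-a)^+,\qquad
\beta=\theta_1\le\theta_2\le\cdots\le\lambda m,\qquad
\theta_a=\lambda m\ \text{ if }a\ge\beta .
\end{equation}

\emph{Bellman's equation.} Let $(J,f)$ be given by \eqref{sol}, and put $h=a+d$. The states $(a+1,d)$ and $(1,h)$ both have coordinate sum $h+1$, so substitution into \eqref{mu} gives
\[
\lambda\mu_0(a,d)=a+1+\theta_{h+1}+\lambda\min\{h,\beta\}+\lambda d+(1-\lambda)\min\{d,\theta_{a+1}\}.
\]
By \eqref{facts}, $1+\theta_{h+1}+\lambda\min\{h,\beta\}=1+\theta_h+\lambda\beta=\theta_h+\lambda J$. Hence
\begin{align}
\lambda(\mu_0(a,d)-J)&=a+\theta_h+\lambda d+(1-\lambda)\min\{d,\theta_{a+1}\},\label{idle}\\
\lambda(\mu_1(a,d)-J)&=a+\lambda m+\theta_a,\label{send}
\end{align}
where \eqref{send} is \eqref{idle} at $d=0$, plus $\lambda m$. There are two cases.
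\begin{itemize}
\item If $d<\theta_a$, then $d<\theta_{a+1}$, so \eqref{idle} equals $a+\theta_h+d=\lambda f(a,d)$. This is strictly less than \eqref{send}, because $\theta_h\le\lambda m$.
\item If $d\ge\theta_a$, then $h>\beta$, so $\theta_h=\lambda m$ and \eqref{send} equals $\lambda f(a,d)$. Both $d$ and $\min\{d,\theta_{a+1}\}$ are at least $\theta_a$, so \eqref{idle} is at least \eqref{send}, with equality exactly when $d=\theta_a$.
\end{itemize}
Thus \eqref{bellman} holds at every state, and
\begin{equation}
\label{sign}
\operatorname{sgn}\bigl(\mu_0(a,d)-\mu_1(a,d)\bigr)=\operatorname{sgn}(d-\theta_a).
\end{equation}
In particular, the policy $\boldsymbol{\pi}_{\mathsf D}$ with $D_a=\lceil\theta_a\rceil$ always attains the minimum in \eqref{bellman}.

\emph{Optimality.} Fix an initial state and any policy. Only finitely many states are reachable by a given slot, so all expectations below are finite. By \eqref{bellman},
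\[
\mathbb{E}[c(t)+f(s(t+1))]=\mathbb{E}[\mu_{u(t)}(s(t))]\ge J+\mathbb{E}[f(s(t))].
\]
Summing over $t$ gives
\begin{equation}
\label{tele}
\sum_{t=1}^T\mathbb{E}[c(t)]\ge TJ+f(s(1))-\mathbb{E}[f(s(T+1))],
\end{equation}
with equality under $\boldsymbol{\pi}_{\mathsf D}$. The last term is bounded in $T$, because $0\le f(a,d)\le a/\lambda+2m$ and $\mathbb{E}[a(t+1)]=1+(1-\lambda)\mathbb{E}[a(t)]$ under every policy. Dividing by $T$ and letting $T\to\infty$ shows that $\boldsymbol{\pi}_{\mathsf D}$ is optimal and that $\hat J^*=\beta+1/\lambda$.

\emph{The stated formulas.} It remains to convert to the notation of the theorem. We have $D_1=\lceil\beta\rceil=\lceil\hat J^*-1/\lambda\rceil$, and $\theta_a=\lambda m$ for $a\ge D_1$ by \eqref{facts}. Summing an arithmetic progression in \eqref{defs} gives
\begin{equation}
\label{linear}
\theta_a(y)=(1-\lambda+a\lambda)y-\lambda\frac{a(a-1)}2\qquad\text{for }y\ge a .
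\end{equation}
For $a<D_1$ this applies to $y=\beta=\hat J^*-1/\lambda$, and \eqref{thresholds} follows.

Now regard $J>0$ as the unknown in \eqref{eqJ}, and put $y=J-1/\lambda$, so that $D=\lceil y\rceil$. The right-hand side of \eqref{eqJ} becomes
\[
R=\frac y\lambda+(D-1)\left(y-\frac D2\right).
\]
For $y\ge0$ this equals $M(y)$, so $y=\beta$ is the only root in that range. For $-1<y<0$ we have $R=y(1/\lambda-1)\le0$, which can equal $m$ only if $(\lambda,m)=(1,0)$. For $y\le-1$ we have $D\le-1$, and
\[
R=yJ-\left(y-\frac{D-1}2\right)^2-\frac{D^2-1}4<0\le m .
\]
This proves both uniqueness statements and completes the proof.

\section{Proof for Theorems \ref{thm2} and \ref{thm3}}
\label{app_2}
Fix $(a,d)$ and let $y=\theta_a^{-1}(d)$, which does not depend on $m$. Since $\theta_a(\cdot)$ and $M$ are strictly increasing, \eqref{sign} gives
\[
\operatorname{sgn}(\mu_0-\mu_1)=\operatorname{sgn}(y-\beta)=\operatorname{sgn}(M(y)-m).
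\]
So $(a,d)\in\Pi_m$ exactly when $m>M(y)$, and the actions are tied exactly when $m=M(y)$. As $0\le M(y)<\infty$, Theorem~\ref{thm2} follows.

To evaluate $M(y)$, note that $\theta_a(a)=a+\lambda a(a-1)/2$ by \eqref{linear}. If $d\le\theta_a(a)$, then $y\le a$, and \eqref{defs} gives $\lambda M(y)=\theta_a(y)=d$. Otherwise $y>a$, and \eqref{linear} gives $y=x$. With $n=\lfloor x\rfloor=x-r$,
\[
M(x)=\frac x\lambda+nx-\frac{n(n+1)}2=\frac x\lambda+\frac{x(x-1)}2+\frac{r(1-r)}2 .
\]
Multiplying by $\omega$ yields \eqref{index}.

\section{Proof of Proposition \ref{prop1}}
\label{app_3}
Let $\boldsymbol{\pi}'$ be a deterministic stationary policy that attains the minimum in \eqref{bellman} for $f'$. The argument around \eqref{tele} applies to $(J',f',\boldsymbol{\pi}')$, so $J'=\hat J^*$. The difference $\delta=f'-f$ is bounded. Subtracting the two Bellman's equations shows that $\delta(s(t))$ is a submartingale under $\boldsymbol{\pi}_{\mathsf D}$ and a supermartingale under $\boldsymbol{\pi}'$.

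For both $f$ and $f'$, the quantity $\mu_0(a,d)-\mu_1(a,d)-d$ is bounded, by \eqref{mu}. Hence there is an integer $K\ge1$ such that both policies schedule whenever $d\ge K$. Consider a run of $K+2$ consecutive arrivals. After the first of them $a=1$. From then on each idle slot raises $d$ by one, and a scheduled slot leads to $(1,1)$. The run therefore forces a visit to $(1,1)$. Such a run occurs almost surely, so both policies reach $(1,1)$ almost surely from any state $s$. Stopping the two bounded processes at that time gives $\delta(s)\le\delta(1,1)$ and $\delta(s)\ge\delta(1,1)$. Thus $\delta$ is constant.

\end{document}
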